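# Minimax equalities on two level sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two samples of what is proved below are the following. Let $J:\mathbf R^n\times\mathbf R^m\to\mathbf R$ be convex in the first variable and concave in the second, and let $S,T$ be the two unit spheres. Assume that $J(\cdot,y)$ has no global minima for $y\in T$ and that $J(x,\cdot)$ has no global maxima for $x\in S$. If $n\ne m$, then
$$\sup_T\inf_SJ=\inf_S\sup_TJ\ ,$$
while this can fail if $n=m$. Next, replace $\mathbf R^n$ by the $n\times k$ matrices and $S$ by the orthonormal $k$-frames. Let $J$ be $C^1$ and, in place of the first assumption, let $J'_x(\cdot,y)$ have rank $k$ everywhere for $y\in T$. Then, for $m\ge2$, the equality holds for every such $J$ if and only if $m\ne n$ or $k$ exceeds the Radon–Hurwitz number of $n$.

## 1. Introduction

A real function $J$ on the product of two convex sets is called convex-concave if it is convex in the first variable and concave in the second. A real function on a topological space is called inf-compact if its sublevel sets are compact.

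A saddle point of $J$ on $S\times T$ is a pair $(x^*,y^*)\in S\times T$ such that $J(x^*,y)\le J(x^*,y^*)\le J(x,y^*)$ for all $x\in S$, $y\in T$. Its existence implies
$$\sup_T\inf_SJ=\inf_S\sup_TJ\ ,\tag{1.1}$$
and the converse holds if $S,T$ are compact and $J$ is continuous. If $(x,y)$ and $(u,v)$ are saddle points, then so is $(x,v)$.

In [9], Ricceri showed that the absence of global minima allows one to confine the first variable to a non-convex set:

THEOREM 1.A ([9], Corollary 2.2, concave case). - *Let $X$ be a convex set with an arbitrary topology, $T$ a convex set in a Hausdorff topological vector space, $J:X\times T\to\mathbf R$ convex-concave and $\Phi:X\to\mathbf R$ strictly convex and lower semicontinuous. For all $y\in T$ and $\lambda>0$, let $J(\cdot,y)$ be lower semicontinuous and without global minima, and let $J(\cdot,y)+\lambda\Phi$ be inf-compact.*

*Then (1.1) holds whenever $\inf_X\Phi<r<\sup_X\Phi$ and $S$ is a closed set lying between $\Phi^{-1}(r)$ and $\Phi^{-1}(]-\infty,r])$.*

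Here the second variable still ranges over a convex set. The same is true in [11], where the first one is confined to a small sphere, and in [10], where concavity is abandoned but $T$ is an interval. So we ask:

*Can both variables be confined to level sets, if the absence of global extrema in each variable is assumed, as in Theorem 1.A, only for the values that the other variable is allowed to take?*

The function $\langle x,y\rangle$ on the product of two unit circles (see [10], Remark 1) suggests a negative answer. We show that this example depends on the two dimensions being equal. If they differ and one of them is finite, the answer is positive (Theorem 2.1). If they are equal and finite, and $J$ is $C^1$, the answer is decided by two degrees (Theorem 2.2).

We then allow several constraints. For products of spheres, and for a sphere against the orthonormal frames $x^{\top}x=I$, we determine all the dimensions in which (1.1) is guaranteed (Corollary 2.2, Theorem 2.4). For frames, the exceptions are given by the Radon–Hurwitz numbers, by the determinant, and by two sporadic cases coming from the quaternions and the octonions. Under a rank condition, which is the matrix form of the absence of global minima, convexity rules out the sporadic cases (Theorem 2.5).

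Obtaining saddle points as fixed points of best replies is a classical device. Debreu [4] used it for contractible strategy sets, and Tesfatsion [15] gave sufficient conditions in terms of the Lefschetz number. Bilinear games on two spheres are studied in [14]. Our contribution consists of the exact criteria just described. Those concerning frames rest on two theorems of Adams ([1], [2]).

## 2. Results

Throughout the first part of this section, $X,Y$ are non-zero real vector spaces, each with a Hausdorff topology which need not be related to the linear structure. We adopt the following assumption:

$(a)$ $J:X\times Y\to\mathbf R$ is convex-concave, lower semicontinuous in $X$ and upper semicontinuous in $Y$; $\Phi:X\to\mathbf R$ and $\Psi:Y\to\mathbf R$ are strictly convex and inf-compact; $r>\inf_X\Phi$ and $s>\inf_Y\Psi$.

We put
$$K=\Phi^{-1}(]-\infty,r])\ ,\qquad L=\Psi^{-1}(]-\infty,s])\ .$$

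The answer to the question raised above is this:

THEOREM 2.1. - *In addition to $(a)$, suppose that:*

$(a_1)$ *for each $y\in\Psi^{-1}(s)$, no global minimum of $J(\cdot,y)$ lies in $K$;*

$(a_2)$ *for each $x\in\Phi^{-1}(r)$, no global maximum of $J(x,\cdot)$ lies in $L$;*

$(a_3)$ *$\dim X\neq\dim Y$, and at least one of these dimensions is finite.*

*Then $J$ has a unique saddle point on $K\times L$, and it lies in $\Phi^{-1}(r)\times\Psi^{-1}(s)$. In particular, (1.1) holds for all sets $S,T$, closed or not, such that*
$$\Phi^{-1}(r)\subseteq S\subseteq K\ ,\qquad \Psi^{-1}(s)\subseteq T\subseteq L\ .$$

PROOF. By Fan's theorem [5], $J$ has saddle points on $K\times L$. Let $(x^*,y^*)$ be any one of them. If $\Phi(x^*)<r$, then $K$ contains a neighbourhood of $x^*$ in every line through $x^*$. So, by convexity, $x^*$ is a global minimum of $J(\cdot,y^*)$, and $(a_1)$ gives $\Psi(y^*)<s$. The converse implication follows from $(a_2)$. Hence either $(x^*,y^*)\in\Phi^{-1}(r)\times\Psi^{-1}(s)$, or
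$$\Phi(x^*)<r\quad\text{and}\quad\Psi(y^*)<s\ .\tag{2.1}$$
We have to exclude (2.1). Passing to $(y,x)\mapsto-J(x,y)$ if necessary, we may assume that $m:=\dim Y$ is finite and smaller than $\dim X$.

Set $\mu(y)=\min_KJ(\cdot,y)$. This is a real concave function on $Y$. Each of $\Phi,\Psi$ has exactly one global minimum. From now on, finite-dimensional spaces carry their Euclidean topology. Since $\Psi$ has a unique global minimum, its sublevel sets are bounded ([12], Corollary 8.7.1). So $L$ is a convex body with boundary $\Psi^{-1}(s)$.

By $(a_1)$, for each $y\in\partial L$ there is $z\in X$ with $J(z,y)<\mu(y)$. The functions $\mu$ and $J(z,\cdot)$ are continuous and $\partial L$ is compact. Hence there are $z_1,\dots,z_p\in X$ such that
$$\min_iJ(z_i,y)<\mu(y)\quad\text{for all }y\in\partial L\ .\tag{2.2}$$
Choose a subspace $X_0$ of finite dimension $n>m$ containing $x^*,z_1,\dots,z_p$ and the global minimum of $\Phi$. Then $K_0:=K\cap X_0$ is a convex body of $X_0$ with boundary $\Phi^{-1}(r)\cap X_0$, and $J$ is continuous on $X_0\times Y$ ([12], Theorem 35.1).

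Let $y\in\partial L$. By (2.2), no point of $K_0$ minimizes $J(\cdot,y)$ over $X_0$. So all the minima of $J(\cdot,y)$ over $K_0$ lie in $\partial K_0$. They form a convex set and $\Phi$ is strictly convex, so there is only one, say $\xi(y)$. Likewise, for $x\in\partial K_0$, the function $J(x,\cdot)$ has a unique maximum $\eta(x)$ over $L$, and $\eta(x)\in\partial L$. By compactness and uniqueness, $\xi:\partial L\to\partial K_0$ and $\eta:\partial K_0\to\partial L$ are continuous.

Since $m<n$, the map $\xi$ is null-homotopic. Hence $\eta\circ\xi$ extends to a continuous map from $L$ to $\partial L$, which has a fixed point $\hat y\in\partial L$ by Brouwer's theorem. Both $(\xi(\hat y),\hat y)$ and $(x^*,y^*)$ are saddle points on $K_0\times L$. Therefore $(x^*,\hat y)$ is one too, and so $x^*=\xi(\hat y)\in\partial K_0$. This excludes (2.1).

Finally, the saddle points form a convex subset of $\Phi^{-1}(r)\times\Psi^{-1}(s)$, which is a singleton by strict convexity. △

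REMARK 2.1. - Let $X=Y$ be a Hilbert space with the weak topology, $\Phi=\Psi=\|\cdot\|^2$, $r=s=1$ and $J(x,y)=\langle x,y\rangle$. Then $(a)$, $(a_1)$, $(a_2)$ hold, but on the unit spheres the two sides of (1.1) are $-1$ and $1$. So, for the spheres of two separable Hilbert spaces, these assumptions guarantee (1.1) if and only if the dimensions differ.

REMARK 2.2. - If $(a_1)$ held for all $y\in L$, or $(a_2)$ for all $x\in K$, then (2.1) would be excluded at once. Neither needs to be the case. In each of $\mathbf R^n$ and $\mathbf R^m$, let $\varepsilon_1$ be the first basis vector. Choose smooth compactly supported functions $\alpha,\theta$ such that $\alpha=1$ near the unit sphere, $\alpha(0)=-1$, and $\theta(x)=x_1-1$ near $\varepsilon_1$. For small $c>0$, the function
$$J(x,y)=\tfrac12\|x-\varepsilon_1\|^2-\tfrac12\|y-\varepsilon_1\|^2+c\big(\alpha(x)\theta(y)-\theta(x)\alpha(y)\big)$$
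is convex-concave. The global minimum of $J(\cdot,y)$ is $(1+c\alpha(y))\varepsilon_1$, and the global maximum of $J(x,\cdot)$ is $(1+c\alpha(x))\varepsilon_1$. Thus $(a_1)$ and $(a_2)$ hold for the unit balls, and both fail at the centres.

Theorem 2.1 can also be read as an existence result:

COROLLARY 2.1. - *Assume $(a)$ and $(a_3)$, and let $J$ have a saddle point on $X\times Y$ satisfying (2.1).*

*Then either $J(\cdot,y)$ has a global minimum in $K$ for some $y\in\Psi^{-1}(s)$, or $J(x,\cdot)$ has a global maximum in $L$ for some $x\in\Phi^{-1}(r)$.*

PROOF. Otherwise, Theorem 2.1 would apply and contradict (2.1). △

For a bilinear $J$ in finite dimensions, this says that a non-square matrix or its transpose has a non-trivial kernel.

When the dimensions agree, we have the following criterion:

THEOREM 2.2. - *Assume $(a)$, $(a_1)$, $(a_2)$, with $X=Y=\mathbf R^n$ and $J$ of class $C^1$. Fix $x_0\in K$, $y_0\in L$, and consider the Brouwer degrees*
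$$d_1=\deg(J'_x(x_0,\cdot),\operatorname{int}L,0)\ ,\qquad d_2=\deg(J'_y(\cdot,y_0),\operatorname{int}K,0)\ .$$

*Then $d_1d_2\in\{0,1\}$, and (1.1) holds with $S=\partial K$, $T=\partial L$ if and only if $d_1d_2=0$.*

PROOF. For $t\in[0,1]$, put
$$G_t(x,y)=\big(J'_x(x_0+t(x-x_0),y),\,-J'_y(x,y_0+t(y-y_0))\big)\ .$$
The first component does not vanish on $K\times\partial L$, and the second does not vanish on $\partial K\times L$. The linear map $(p,q)\mapsto(q,-p)$ has determinant $1$. So the degree of $G_1$ on $\operatorname{int}(K\times L)$, which equals that of $G_0$, is $d_1d_2$.

If $G_1$ has no zeros in $K\times L$, then $d_1d_2=0$ and (2.1) is impossible. So the saddle points on $K\times L$ lie in $\partial K\times\partial L$, and (1.1) holds.

Suppose instead that $G_1$ vanishes at $z^*=(x^*,y^*)\in\operatorname{int}(K\times L)$. Since $J$ is convex-concave, $\langle G_1(z),z-z^*\rangle\ge0$ for all $z$. So the linear homotopy from $G_1$ to $z\mapsto z-z^*$ has no zeros on the boundary, and $d_1d_2=1$.

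In this case (1.1) fails. Otherwise, there would be a saddle point $(\hat x,\hat y)$ on $\partial K\times\partial L$. By $(a_1)$ and $(a_2)$, it would also be a saddle point on $K\times L$, as $z^*$ is. Then the interior point $x^*$ would minimize $J(\cdot,\hat y)$ over $K$, against $(a_1)$. △

We turn to several constraints. From now on, $E,F$ are Euclidean spaces, $\mathbf S^d$ is the unit sphere of $\mathbf R^{d+1}$, and $S\subseteq E$, $T\subseteq F$ are non-empty closed smooth submanifolds, each contained in a sphere centred at the origin.

We denote by $\mathcal A(S,T)$ the class of all convex-concave functions $J:E\times F\to\mathbf R$ for which the constraints are active, in the following sense:

- for each $y\in T$, every minimum of $J(\cdot,y)$ over $\operatorname{conv}(S)$ lies in $S$;
- for each $x\in S$, every maximum of $J(x,\cdot)$ over $\operatorname{conv}(T)$ lies in $T$.

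A convex subset of a sphere has at most one point. So these extrema are unique and define continuous maps $\xi_J:T\to S$ and $\eta_J:S\to T$. For this class, the problem is purely topological:

THEOREM 2.3. - *The following assertions are equivalent:*

$(i)$ *(1.1) holds for every $J\in\mathcal A(S,T)$;*

$(ii)$ *for all continuous maps $\xi:T\to S$ and $\eta:S\to T$, the map $\eta\circ\xi$ has a fixed point.*

PROOF. If $y$ is a fixed point of $\eta_J\circ\xi_J$, then $(\xi_J(y),y)$ is a saddle point. So $(ii)$ implies $(i)$.

Conversely, let $\eta\circ\xi$ have no fixed points. After rescaling, $S$ and $T$ lie in the unit spheres. After a uniformly small perturbation, $\xi$ and $\eta$ are smooth, and hence Lipschitzian with some constant $\Lambda$. The compact sets
$$\Gamma_-=\{(\xi(v),v):v\in T\}\ ,\qquad\Gamma_+=\{(u,\eta(u)):u\in S\}$$
are disjoint. Let $\delta>0$ be their distance, and fix $M\ge\max\{1,\Lambda^2,4/\delta^2\}$. To each $z=(u,v)\in\Gamma:=\Gamma_-\cup\Gamma_+$ we attach two affine functions:
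$$\ell_z(x)=-1+\tfrac12(1-\langle u,x\rangle)\ ,\qquad h_z(y)=-1+M(1-\langle v,y\rangle)\qquad\text{if }z\in\Gamma_-\ ,$$
$$\ell_z(x)=1-M(1-\langle u,x\rangle)\ ,\qquad h_z(y)=1-\tfrac12(1-\langle v,y\rangle)\qquad\text{if }z\in\Gamma_+\ .$$
We claim that
$$\ell_z(u')\le h_{z'}(v)\quad\text{for all }z=(u,v),\ z'=(u',v')\text{ in }\Gamma\ .\tag{2.3}$$
(Inequalities of this type are the known interpolation conditions for convex-concave functions; see [7].) Put $\alpha=\frac12\|u-u'\|^2$ and $\beta=\frac12\|v-v'\|^2$, so that $\alpha,\beta\in[0,2]$. There are four cases.

- If $z,z'\in\Gamma_-$, then (2.3) reads $\alpha/2\le M\beta$, and we have $\alpha\le\Lambda^2\beta$.
- If $z,z'\in\Gamma_+$, it reads $\beta/2\le M\alpha$, and we have $\beta\le\Lambda^2\alpha$.
- If $z\in\Gamma_-$ and $z'\in\Gamma_+$, it reads $\alpha+\beta\le4$.
- If $z\in\Gamma_+$ and $z'\in\Gamma_-$, it reads $M(\alpha+\beta)\ge2$, and we have $\alpha+\beta\ge\delta^2/2$.

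This proves the claim. Now define
$$J(x,y)=\sup\Big\{\sum_it_i\ell_{z_i}(x)-M\Big\|y-\sum_it_iv_i\Big\|\Big\}\ ,$$
the supremum being taken over all finite families $z_i=(u_i,v_i)\in\Gamma$, $t_i\ge0$, with $\sum_it_i=1$. The function $J$ is finite. It is convex in $x$, as a supremum of affine functions. It is concave in $y$, since the expression in braces is jointly concave in $y$ and in the weights.

Each $h_z$ is affine and $M$-Lipschitzian. So the definition and (2.3) give
$$J(x,v)\ge\ell_z(x)\ ,\qquad J(u,y)\le h_z(y)$$
for all $z=(u,v)\in\Gamma$, $x\in E$, $y\in F$. In particular, $J=-1$ on $\Gamma_-$ and $J=1$ on $\Gamma_+$. Moreover, for $v\in T$, we have $J(x,v)>-1$ at every point $x\neq\xi(v)$ of the unit ball. Likewise, for $u\in S$, we have $J(u,y)<1$ at every point $y\ne\eta(u)$ of the unit ball. Hence $J\in\mathcal A(S,T)$, and the two sides of (1.1) are $-1$ and $1$. △

COROLLARY 2.2. - *Let $S=\prod_{i=1}^p\mathbf S^{n_i}$ and $T=\prod_{j=1}^q\mathbf S^{m_j}$, with all $n_i,m_j\ge1$.*

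*Then (1.1) holds for every $J\in\mathcal A(S,T)$ if and only if $n_i\ne m_j$ for all $i,j$.*

PROOF. If $n_i=m_j$, let the $i$-th component of $\xi(y)$ be $y_j$, let the $j$-th component of $\eta(x)$ be $-x_i$, and let all other components be constant. Then $\eta\circ\xi$ has no fixed points.

Otherwise, let $\xi,\eta$ be arbitrary, and let $\mathcal I$ be the ideal of classes of positive degree in $H^*(T;\mathbf Q)$. It is generated by classes of degrees $m_j$. The algebra $H^*(S;\mathbf Q)$ has no generators in these degrees, so $(\eta\circ\xi)^*\mathcal I\subseteq\mathcal I^2$. Hence $(\eta\circ\xi)^*$ is nilpotent on $\mathcal I$, the Lefschetz number is $1$, and there is a fixed point. In both cases, Theorem 2.3 applies. △

For $1\le k\le n$, let $E$ be the space of $n\times k$ matrices, with $\langle x,u\rangle=\operatorname{tr}(x^\top u)$, and let
$$V_{n,k}=\{x\in E:x^\top x=I\}\ .$$
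We write $x=(x_1,\dots,x_k)$ by columns and put $\pi(x)=x_1$. If $n=2^{4b+c}l$, with $l$ odd and $0\le c\le3$, the Radon–Hurwitz number of $n$ is $\rho(n)=8b+2^c$.

THEOREM 2.4. - *Let $S=V_{n,k}$ and $T=\mathbf S^{m-1}$, with $m\geq1$. Then there is some $J\in\mathcal A(S,T)$ for which (1.1) fails if and only if one of the following cases occurs:*

$(b_1)$ *$m=n$ and $k\le\rho(n)$;*

$(b_2)$ *$m=1$ and $k=n$;*

$(b_3)$ *$k=2$, and $(n,m)$ is $(4,3)$ or $(8,7)$.*

We first collect the classical facts needed in the proof. We denote by $\varepsilon_1,\dots,\varepsilon_n$ the canonical basis of $\mathbf R^n$.

THEOREM 2.A. - *In (A), (B) and (C), let $q:=n-k\ge1$.*

(A) ([3]) *There are classes $e_i\in H^i(V_{n,k};\mathbf Z_2)$, $q\le i\le n-1$, such that the products of distinct $e_i$, including $1$, form a basis of the cohomology. One has $Sq^te_i=\binom it e_{i+t}$, where $e_i=0$ for $i\ge n$. The class $e_{n-1}$ is the pull-back by $\pi$ of the generator of $H^{n-1}(\mathbf S^{n-1};\mathbf Z_2)$.*

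(B) ([3]; [6], Section 3.D) *The projection $SO(n)\to V_{n,k}$, and the map $(\mathbf RP^{n-1})^{n-1}\to SO(n)$ given by products of reflections, are injective in cohomology mod $2$.*

(C) ([13], §25) *The group $\pi_q(V_{n,k})$ is generated by $j:\mathbf S^q\to V_{n,k}$, $j(y)=(\varepsilon_1,\dots,\varepsilon_{k-1},(0,y))$.*

(D) (Hurwitz, Radon, Adams [2]) *If $\pi:V_{n,k}\to\mathbf S^{n-1}$ has a continuous section, then $k\le\rho(n)$. If $k\le\rho(n)$, there are orthogonal matrices $A_1,\dots,A_k$ such that $(A_1y,\dots,A_ky)\in V_{n,k}$ for all $y\in\mathbf S^{n-1}$.*

(E) (Adams [1]) *If $l\geq1$ and a continuous map $\mathbf S^l\times\mathbf S^l\to\mathbf S^l$ has degree $\pm1$ in each variable, then $l\in\{1,3,7\}$.*

From these facts, we determine which spheres can be homotopy retracts of $V_{n,k}$. The last case of the proof is essentially the argument of Milnor and Spanier [8].

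PROPOSITION 2.1. - *Let $k<n$ and $d\ge1$. Let $f:\mathbf S^d\to V_{n,k}$ and $g:V_{n,k}\to\mathbf S^d$ be continuous, with $\deg(g\circ f)=\pm1$.*

*Then either $d=n-1$ and $k\le\rho(n)$, or $k=2$ and $(n,d)$ is $(4,2)$ or $(8,6)$.*

PROOF. Put $q=n-k$ and use coefficients in $\mathbf Z_2$. Let $w$ be the pull-back by $g$ of the generator of $H^d(\mathbf S^d)$. Then $f^*w\ne0$, and $Sq^tw=0$ for all $t>0$. The map $f^*$ kills all products of classes of positive degree. So (A) gives
$$q\le d\le n-1\ ,\qquad f^*e_d\ne0\ ,\qquad w=e_d+D\ ,$$
where $D$ is a sum of products of at least two generators.

For $1\le t\le d-q$, we have $f^*e_{d-t}=0$. Applying $Sq^t$, we get
$$\binom{d-t}{t}\ \text{ is even for }1\le t\le d-q\ .\tag{2.4}$$

Next, we claim that
$$\text{no power of }2\text{ lies in }]d,n-1]\ .\tag{2.5}$$
Suppose that $d<2^\nu\le n-1$. By (B), $w$ pulls back to a non-zero homogeneous element $P$ of degree $d$ in
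$$\mathbf Z_2[t_1,\dots,t_{n-1}]/(t_1^n,\dots,t_{n-1}^n)\ .$$
This element is fixed by the total square $Sq$, which is the ring homomorphism sending $t_i$ to $t_i+t_i^2$.

Choose a variable $t_i$ occurring in $P$. Let $h$ be its highest exponent, and let $t_i^hQ$ be a monomial of $P$, with $Q$ free of $t_i$. Let $2^\mu$ be the largest power of $2$ dividing $h$. Since $h\le d<2^\nu$, we have $h+2^\mu\le2^\nu\le n-1$. So the monomial $t_i^{h+2^\mu}Q$ is non-zero, and it occurs in $Sq(t_i^hQ)$ with the odd coefficient $\binom h{2^\mu}$.

Suppose that it occurs in $Sq(t_i^{h'}Q')$, where $t_i^{h'}Q'$ is a monomial of $P$ and $Q'$ is free of $t_i$. Then $Q'$ divides $Q$, and so $h'\ge h$ by homogeneity. Thus $h'=h$ and $Q'=Q$. Hence there is no cancellation, and $Sq(P)\ne P$. This contradiction proves (2.5).

We now distinguish three cases.

*Case $d=n-1$.* If $k=1$, there is nothing to prove. If $k\ge2$, then (2.4) with $t=1$ shows that $n$ is even. Since $f^*e_{n-1}\neq0$, the degree of $\pi\circ f$ is odd.

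On the other hand, send $v\in\mathbf S^{n-1}$ to the first $k$ columns of $I-2vv^\top$. The composition of this map with $\pi$ is $v\mapsto\varepsilon_1-2v_1v$. It is even, and it maps each of the two open hemispheres $\pm v_1>0$ diffeomorphically onto the sphere minus a point. As $n$ is even, the antipodal map preserves orientation, and so the degree is $\pm2$.

Consequently, the image of $\pi_{n-1}(V_{n,k})$ in $\pi_{n-1}(\mathbf S^{n-1})=\mathbf Z$ contains $2$ and an odd number, and hence it contains $1$. By homotopy lifting, $\pi$ has a section, and (D) gives $k\le\rho(n)$.

*Case $q<d<n-1$.* By (2.4) with $t=1$, $d$ is odd. Write $d+1=2^\nu l$, with $l$ odd. By (2.5), $l\ge3$. Since
$$d-2^\nu=2^\nu(l-2)+(2^\nu-1)\ ,$$
Lucas' theorem shows that $\binom{d-2^\nu}{2^\nu}$ is odd. So (2.4) forces $2^\nu>d-q$, that is,
$$q\ge d+1-2^\nu\ge\tfrac23(d+1)\ .$$
Then $2q>d$, and so $D=0$. But now $Sq^1w=Sq^1e_d=e_{d+1}\ne0$. Hence this case does not occur.

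*Case $d=q<n-1$.* Here $k\ge2$ and $w=e_q$. From $Sq^1w=0$ we see that $q$ is even. By (C), $\deg(g\circ j)=\pm1$. Identify $V_{q+2,2}$ with the set of those frames of $V_{n,k}$ which begin with $\varepsilon_1,\dots,\varepsilon_{k-2}$. Define a continuous map $H:\mathbf S^{q+1}\times\mathbf S^{q+1}\to\mathbf S^{q+1}$ by
$$H(u,\,u\cos\theta+v\sin\theta)=(\cos\theta,\ g(u,v)\sin\theta)\qquad\big((u,v)\in V_{q+2,2},\ 0\le\theta\le\pi\big)\ .$$
For $u=\varepsilon_{k-1}$, the map $H(u,\cdot)$ is the suspension of $g\circ j$, and so has degree $\pm1$. Since $H$ is constant on the diagonal, its two partial degrees add up to zero. By (E), $q\in\{2,6\}$. Then $q+2$ is a power of $2$, and (2.5) gives $n-1<q+2$. So $k=2$ and $n=q+2$. △

PROOF OF THEOREM 2.4. By Theorem 2.3, we have to decide when there are continuous maps $\xi,\eta$ such that $\eta\circ\xi$ has no fixed points.

In each of the three listed cases, we can even obtain $\eta(\xi(y))=-y$. In case $(b_1)$, with $A_i$ as in (D), take
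$$\xi(y)=(A_1y,\dots,A_ky)\ ,\qquad\eta(x)=-A_1^\top x_1\ .$$
In case $(b_2)$, take
$$\xi(y)=\operatorname{diag}(y,1,\dots,1)\ ,\qquad\eta(x)=-\det x\ .$$
In case $(b_3)$, regard $\mathbf R^n$ as the quaternions or the octonions and $\mathbf R^m$ as the imaginary ones, and take
$$\xi(y)=(1,y)\ ,\qquad\eta(x_1,x_2)=-\overline{x_1}\,x_2\ .$$
The last product has norm $1$ and real part $-\langle x_1,x_2\rangle=0$, as required.

Conversely, let $\eta\circ\xi$ have no fixed points. If $m=1$, it interchanges the two points of $T$. So $V_{n,k}$ is disconnected, which means that $k=n$.

If $m\ge2$, then $\eta\circ\xi$ is homotopic to the antipodal map, and so has degree $\pm1$. For $k<n$, Proposition 2.1 gives $(b_1)$ or $(b_3)$. For $k=n$, we have $n\ge2$, since $\xi$ is not constant. The component of $V_{n,n}$ containing $\xi(T)$ is homeomorphic to $V_{n,n-1}$. So Proposition 2.1 gives $m=n$ and $\rho(n)\ge n-1$. This forces $n\in\{2,4,8\}$, where $\rho(n)=n$, and $(b_1)$ holds. △

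For $k=1$ and a differentiable $J$, the absence of global minima means that $J'_x$ does not vanish. For general $k$, the corresponding condition is that $J'_x$ has rank $k$. Under this condition the problem is no longer purely topological, and the two sporadic cases disappear:

THEOREM 2.5. - *Let $S=V_{n,k}$ and $T=\mathbf S^{m-1}$, with $m\ge2$. Consider the convex-concave $C^1$ functions $J:E\times\mathbf R^m\to\mathbf R$ such that:*

$(c_1)$ *$J'_x(x,y)$ has rank $k$ for all $x\in\operatorname{conv}(S)$ and $y\in T$;*

$(c_2)$ *for each $x\in S$, no global maximum of $J(x,\cdot)$ lies in the closed unit ball.*

*Then (1.1) holds for every such $J$ if and only if $m\ne n$ or $k>\rho(n)$. In the remaining case, it fails for a bilinear $J$.*

PROOF. Let $m=n$ and $k\le\rho(n)$. With $A_i$ as in (D), put
$$J(x,y)=k\langle x_1,A_1y\rangle+\sum_{i=2}^k\langle x_i,A_iy\rangle\ .$$
For $y\in T$, the columns of $J'_x$ are non-zero and orthogonal, and $\inf_SJ(\cdot,y)=1-2k$. For $x\in S$, the linear function $J(x,\cdot)$ has norm at least $k-(k-1)=1$. So $(c_1)$ and $(c_2)$ hold, and (1.1) fails.

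Now let $J$ be any function as in the statement. If a matrix $G$ has rank $k$, the polar decomposition shows that $\langle G,\cdot\rangle$ has a unique minimum over $\operatorname{conv}(S)$, namely $-G(G^\top G)^{-1/2}\in S$. For $y\in T$, a minimum $x$ of $J(\cdot,y)$ over $\operatorname{conv}(S)$ also minimizes $\langle J'_x(x,y),\cdot\rangle$ there. Together with $(c_2)$, this shows that $J\in\mathcal A(S,T)$. Writing $\xi=\xi_J$ and $\eta=\eta_J$, we also get
$$-J'_x(\xi(y),y)=\xi(y)P(y)\ ,\tag{2.6}$$
where $P(y)$ is positive definite and depends continuously on $y$.

By Theorem 2.4, only case $(b_3)$ remains to be treated. So let $k=2$, $n\in\{4,8\}$, $m=n-1$, and suppose that (1.1) fails. Then $\eta\circ\xi$ has no fixed points, and so has degree $\pm1$. By (C), $\eta\circ j$ has degree $\pm1$, and $\xi$ is homotopic to the composition of $j$ with a self-map of $T$ of degree $\pm1$.

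On $N:=S\times\mathbf S^1$, consider the involution
$$R(x,v)=(x-2xvv^\top,\,v)$$
and the two maps $\alpha,\beta:N\to\mathbf S^{n-1}$ given by
$$\alpha(x,v)=xv\ ,\qquad\beta(x,v)=-\frac{J'_x(x,\eta(x))v}{\|J'_x(x,\eta(x))v\|}\ .$$
Let $Z$ be the closed set where $\alpha=\beta$, and put $\gamma(x)=\max_TJ(x,\cdot)$. If $(x,v)\in Z$ and $x'=x-2xvv^\top$, convexity gives
$$\gamma(x')\ge J(x',\eta(x))\ge\gamma(x)-2\langle J'_x(x,\eta(x))v,xv\rangle>\gamma(x)\ .$$
Since $R$ is an involution, it follows that
$$Z\cap R(Z)=\emptyset\ .\tag{2.7}$$
We show that this is incompatible with the rational cohomology of $N$.

Let $\iota,\tau,\sigma$ be the orientation classes of $\mathbf S^{n-1}$, $T$, $\mathbf S^1$, and put $a=\pi^*\iota$, $w=\eta^*\tau$. The class $w$ is non-zero on the fibre $j(\mathbf S^{n-2})$ of $\pi$. By the Leray–Hirsch theorem, $1,w,a,aw$ is a basis of $H^*(S)$. Since $n\ge4$, the space $H^{n-2}(N)$ is spanned by $w$, the space $H^{n-1}(N)$ is spanned by $a$ and $w\sigma$, and $aw\sigma\ne0$.

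Put $A=\alpha^*\iota$ and $B=\beta^*\iota$. Restricting to $v=(1,0)$, we find $A=a+c\,w\sigma$ for some $c\in\mathbf Q$.

To compute $B$, move the first argument of $J'_x$ along the segment from $x$ to $\xi(\eta(x))$, which is allowed by $(c_1)$. Then use (2.6) and deform $P$ linearly to the identity. This shows that $\beta$ is homotopic to $(x,v)\mapsto\xi(\eta(x))v$.

Up to sign, the map $(y,v)\mapsto\xi(y)v$ from $T\times\mathbf S^1$ to $\mathbf S^{n-1}$ has the same degree as
$$(y,v)\mapsto j(y)v=(v_1,v_2y)\ .$$
The latter maps each of the sets $\pm v_2>0$ diffeomorphically onto the sphere minus two poles. It is invariant under $(y,v_1,v_2)\mapsto(-y,v_1,-v_2)$, which interchanges these sets and preserves orientation because $n$ is even. So the degree is $\pm2$. Therefore
$$B=\pm2w\sigma\ ,\qquad AB=\pm2aw\sigma\ne0\ .$$

Next, $\alpha\circ R=-\alpha$, and the antipodal map of $\mathbf S^{n-1}$ has degree $1$. So $R^*A=A$. On $j(\mathbf S^{n-2})\times\{(0,1)\}$, the map $R$ acts as the antipodal map of $\mathbf S^{n-2}$, which has degree $-1$. So $R^*w=-w$. Since $R^*\sigma=\sigma$, we obtain $R^*B=-B$.

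On $N\setminus Z$, the map $\beta$ is homotopic to $-\alpha$, and so $A-B$ restricts to zero there. Applying $R$, we see that $A+B$ restricts to zero on $N\setminus R(Z)$. By (2.7), these two open sets cover $N$, and hence the cup product of the two classes vanishes. But $A$ and $B$ have odd degree, so
$$(A-B)(A+B)=2AB\ne0\ .$$
This contradiction completes the proof. △

REMARK 2.3. - For instance, let $n=m=16$. Then $(c_1)$ and $(c_2)$ guarantee (1.1) for frames of at least ten vectors, but not for frames of nine or fewer. If $n$ is odd and $k\ge2$, they guarantee it for every $m\ge2$.

REMARK 2.4. - Theorem 2.3 also applies when $S=V_{n,k}$ and $T=V_{m,l}$. We do not know the complete list of exceptional quadruples $(n,k,m,l)$ when $k,l\ge2$.
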